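\documentclass[oneside,10pt]{article}

\usepackage{times,url}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Fa}{F_{(\alpha)}}
\newcommand{\Fmin}{\hat{F}_{(\alpha),\min}}

\begin{document}

\title{On the Sample Complexity of Compressed Counting:\\ A Proof by One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Counting (CC) estimates the $\alpha$th frequency moment of a data stream from $k$ {\em maximally-skewed stable random projections}. For fixed $\epsilon>0$ and $\Delta=1-\alpha\rightarrow0+$, Li \cite{Li09} bounded the probability that the {\em sample minimum} estimator is too large by a factor of $1+\epsilon$, and deduced that very few samples are needed. That proof uses a convexity lemma, the trapezoid rule, and the asymptotic solution of a transcendental equation.

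We obtain the same theorem, with all of its constants, from the monotonicity of $(\sin x)/x$ and a union bound over two events. For $\Delta\leq1/2$ and any $0<\eta<\epsilon$, the probability in question is at most
\begin{align}\notag
\left[\frac{\Delta}{\eta}+\left(\frac{1+\eta}{1+\epsilon}\right)^{1/\Delta}\right]^k .
\end{align}
The choice $\eta=\log(1+\epsilon)$ gives Li's theorem. The bound has no unspecified terms. At $\epsilon=10^{-3}$ and $\Delta=10^{-5}$, for instance, it shows that six samples bring the probability below $10^{-10}$.
\end{abstract}

\section{Introduction}

A high-speed data stream is usually too large to store, so its statistics must be recovered from a small summary. In the {\em Turnstile} model \cite{Muthu}, a vector $A_t$ with $D$ coordinates changes at time $t$ by the addition of a number $I_t$, of either sign, to coordinate $i_t$. We work in the {\em strict-Turnstile} model, in which all $A_t[i]\geq0$, and we assume $A_t\neq0$. The quantity to be estimated is the {\em $\alpha$th frequency moment}
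\begin{align}\notag
\Fa=\sum_{i=1}^D A_t[i]^\alpha,\qquad 0<\alpha=1-\Delta<1.
\end{align}
This paper gives a short proof of the main theorem of \cite{Li09}, which bounds the number of random projections needed when $\Delta$ is small.

\subsection{Entropy and Its Applications}

Small values of $\Delta$ matter because the R\'enyi entropy $\Delta^{-1}\log\bigl(\Fa/F_{(1)}^\alpha\bigr)$ tends to the Shannon entropy of the distribution $A_t/F_{(1)}$ as $\Delta\rightarrow0$. A sufficiently accurate moment estimate therefore yields an entropy estimate \cite{HNO}. Applications to network monitoring, search logs and neural data are described in \cite{Li09}.

\subsection{Previous Algorithms and Their Analyses}

Frequency moments of streams have been studied since \cite{AMS}. Symmetric stable projections \cite{Indyk} estimate them to relative error $\epsilon$ with $O(1/\epsilon^2)$ samples. {\em Compressed Counting (CC)} \cite{LiSODA} uses maximally-skewed projections instead, and needs essentially $O(1/\epsilon)$ samples near $\alpha=1$.

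The {\em sample minimum} estimator and its much smaller sample complexity are due to Li \cite{Li09}. The proof there writes the tail probability as an integral involving a trigonometric function, proves that this function is convex, and applies the trapezoid rule. The nodes of the rule solve a transcendental equation, which is handled by Taylor expansion and four rounds of fixed-point iteration. The theorem is restated in \cite{Li10}, and we know of no other proof of it. The papers \cite{Li10,LZ,CliffordCosma} develop different estimators for entropy, and \cite{LZZ} analyzes a minimum of ratios for sparse recovery when $\alpha\leq1/2$.

Two works on stable laws are close to ours. Simon \cite{Simon} derives stochastic comparisons from pointwise inequalities for the trigonometric factor in Kanter's representation \cite{Kanter}, and we also bound that factor pointwise. Bednorz, {\L}ochowski and Martynek \cite[Theorem 6]{BLM} bound the right tail by splitting it into two events, one for the largest term of a Poisson series and one for the remaining sum. In our normalization their result gives $(6+o(1))\Delta/\epsilon$ for one sample. This has the right order, but for small $\epsilon$ it misses the constant in \cite{Li09}.

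Our proof makes a two-event split directly on the uniform and exponential variables from which the algorithm generates its projections. This loses nothing in the leading constant, and it requires no distribution function, integral estimate or root finding.

\section{The Algorithm and Main Theoretical Results}

Let $V\sim uniform(0,\pi)$ and $W\sim\exp(1)$ be independent, and put
\begin{align}\label{eqn_Z}
Z=\frac{\sin(\alpha V)}{[\sin V]^{1/\alpha}}\left[\frac{\sin(\Delta V)}{W}\right]^{\Delta/\alpha}.
\end{align}
The algorithm of \cite{Li09} draws independent copies $r_{ij}$ of $Z$. It maintains $k$ linear measurements $x_j$ of the stream and reports the $\alpha$th power of the smallest:
\begin{align}\notag
x_j=\sum_{i=1}^D r_{ij}A_t[i],\qquad\qquad \Fmin=\min_{1\leq j\leq k}x_j^\alpha .
\end{align}
Throughout, $L=\log(1+\epsilon)$ and $0<\delta<1$. Part (b) below is the main theorem of \cite{Li09}.

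\begin{theorem}\label{thm_right}
(a) If $0<\Delta\leq1/2$ and $0<\eta<\epsilon$, then
\begin{align}\label{eqn_explicit}
\Prob\left(\Fmin\geq(1+\epsilon)\Fa\right)\leq\left[\frac{\Delta}{\eta}+\left(\frac{1+\eta}{1+\epsilon}\right)^{1/\Delta}\right]^k .
\end{align}
(b) Fix $\epsilon>0$ and let $\Delta\rightarrow0+$. Then
\begin{align}\label{eqn_right}
\Prob\left(\Fmin\geq(1+\epsilon)\Fa\right)\leq b^k,\qquad
b=\frac12\left[\Delta+\frac{\Delta}{L}+\frac{\Delta}{\Delta\log\Delta+L}+O\left(\Delta^2\right)\right].
\end{align}
Hence $\Fmin<(1+\epsilon)\Fa$ with probability at least $1-\delta$ whenever
\begin{align}\label{eqn_k}
k\geq\frac{\log\frac1\delta}{\log\frac1\Delta-\log\left(\frac12+\frac{1}{2L}+\frac{1}{2\Delta\log\Delta+2L}+O(\Delta)\right)}=\frac{\log\frac1\delta}{\log\frac1b}.
\end{align}
\end{theorem}

The proof is in Section \ref{sec_right}. It shows that the remainder in $b$ may be any prescribed function of order $\Delta^2$, including zero. How small $\Delta$ must be does not depend on $k$, $\delta$ or the data.

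The numerical example in \cite{Li09} has $\epsilon=10^{-3}$, $\delta=10^{-10}$ and $\Delta=10^{-5}$, and asks for $k\geq5.1$, that is, six samples. With $\eta=9\times10^{-4}$, the bracket in (\ref{eqn_explicit}) is less than $0.0112$. Since $0.0112^6<2\times10^{-12}$, the example is confirmed with no remainder neglected.\\

The left tail bound of \cite{Li09} comes from the same lemma as the right tail bound.

\begin{theorem}\label{thm_left}
If $0<\epsilon<1$ and $0<\Delta<1$, then
\begin{align}\notag
\Prob\left(\Fmin\leq(1-\epsilon)\Fa\right)\leq k\exp\left(-\frac{\Delta\alpha^{1/\Delta-1}}{(1-\epsilon)^{1/\Delta}}\right).
\end{align}
\end{theorem}

In \cite{Li09}, accuracy ``within a $1+\epsilon$ factor'' is deduced from the right tail alone, as in Theorem \ref{thm_right}. The same sample size also gives two-sided accuracy, with the same $\delta$.

\begin{corollary}\label{cor_two}
Fix $\epsilon>0$ and let $\Delta$ be sufficiently small. If $k$ satisfies (\ref{eqn_k}) and
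\begin{align}\label{eqn_cap}
k\leq\frac{L\delta}{3+L}\exp\left(\Delta(1+\epsilon)^{1/\Delta}/e\right),
\end{align}
then $\Fa/(1+\epsilon)<\Fmin<(1+\epsilon)\Fa$ with probability at least $1-\delta$.
\end{corollary}

For fixed $\epsilon$ and $\delta$, the limit (\ref{eqn_cap}) is doubly exponential in $1/\Delta$. Any two-sided statement needs some such limit. Each $x_j$ falls below any given positive level with positive probability, so $\Fmin\rightarrow0$ almost surely as $k\rightarrow\infty$.

\section{Preparation for the Proofs of the Main Results}

\subsection{Maximally-Skewed Stable Distribution}

We use one outside fact, the classical sampling formula on which the algorithm is built (Kanter \cite[Corollary 4.1]{Kanter}; see also Chambers, Mallows and Stuck \cite{CMS}). For $0<\alpha<1$, the variable (\ref{eqn_Z}) satisfies
\begin{align}\label{eqn_Laplace}
\mathrm{E}\,e^{-sZ}=e^{-s^\alpha},\qquad s\geq0.
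\end{align}
The proof in \cite{Li09} starts from the same fact, quoted from \cite{CMS}. Its only role here is to remove the data from the problem.

\subsection{Random Projections and the Sample Minimum Estimator}

By (\ref{eqn_Laplace}) and independence,
\begin{align}\notag
\mathrm{E}\,e^{-sx_j}=\prod_{i=1}^D e^{-s^\alpha A_t[i]^\alpha}=e^{-s^\alpha\Fa},
\end{align}
which is the Laplace transform of $\Fa^{1/\alpha}Z$. The $x_j$ are independent, so for independent copies $Z_1,\ldots,Z_k$ of $Z$,
\begin{align}\label{eqn_reduction}
\Fmin/\Fa\ \stackrel{d}{=}\ \min_{1\leq j\leq k}Z_j^\alpha .
\end{align}

\subsection{Pointwise Bounds}

Let $U=1-V/\pi$, which is uniform on $(0,1)$.

\begin{lemma}\label{lem_bounds}
The left inequality below holds for $0<\Delta<1$, and the right one for $0<\Delta\leq1/2$:
\begin{align}\notag
\alpha^\alpha\Delta^\Delta\ \leq\ Z^\alpha W^\Delta\ \leq\ 1+\frac{\Delta}{U}.
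\end{align}
\end{lemma}

\noindent\textbf{Proof:} Since $\alpha+\Delta=1$, the definition (\ref{eqn_Z}) expresses $Z^\alpha W^\Delta$ as a weighted geometric mean of two ratios:
\begin{align}\label{eqn_mean}
Z^\alpha W^\Delta=\left(\frac{\sin(\alpha V)}{\sin V}\right)^\alpha\left(\frac{\sin(\Delta V)}{\sin V}\right)^\Delta .
\end{align}
Because $(\sin x)/x$ decreases on $(0,\pi)$, the ratios are at least $\alpha$ and $\Delta$ respectively. This is the left inequality. The same monotonicity, applied to the supplementary angles, gives
\begin{align}\label{eqn_ratio}
\frac{\sin(\alpha V)}{\sin V}=\frac{\sin(\pi-\alpha V)}{\sin(\pi-V)}\leq\frac{\pi-\alpha V}{\pi-V}=\alpha+\frac{\Delta}{U}.
\end{align}
If $\Delta\leq1/2$, then $\Delta V\leq\alpha V\leq\pi-\Delta V$, so $\sin(\Delta V)\leq\sin(\alpha V)$. Both ratios in (\ref{eqn_mean}) are then at most $1+\Delta/U$, and so is their geometric mean. $\Box$\\

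The left inequality is known; see \cite{Kanter}, \cite[Lemma 3]{Li09} and \cite[Section 3]{Simon}. Theorem \ref{thm_right} uses only the right one.

\section{Proofs of Theorem \ref{thm_right} and Theorem \ref{thm_left}}

\subsection{Proof of Theorem \ref{thm_left}}

By Lemma \ref{lem_bounds}, the event $Z^\alpha\leq1-\epsilon$ forces $W\geq w$, where $w=\Delta\alpha^{1/\Delta-1}(1-\epsilon)^{-1/\Delta}$. Its probability is thus at most $e^{-w}$. Sum over the $k$ copies in (\ref{eqn_reduction}). $\Box$

\subsection{Proof of Theorem \ref{thm_right}}\label{sec_right}

Let $p=\Prob(Z^\alpha\geq1+\epsilon)$. By (\ref{eqn_reduction}), the probability to be bounded is $p^k$.\\

\noindent(a) Put $w=\left(\frac{1+\eta}{1+\epsilon}\right)^{1/\Delta}$. If $U>\Delta/\eta$ and $W>w$, then Lemma \ref{lem_bounds} gives $Z^\alpha<(1+\eta)w^{-\Delta}=1+\epsilon$. Therefore
\begin{align}\notag
p\ \leq\ \Prob\left(U\leq\Delta/\eta\right)+\Prob(W\leq w)\ \leq\ \frac{\Delta}{\eta}+w .
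\end{align}

\noindent(b) Take $\eta=L$, which is less than $\epsilon$. Then $w$ is exponentially small in $1/\Delta$, and in particular $w=O(\Delta^2)$. Also $0<\Delta\log\Delta+L<L$ for small $\Delta$. Thus
\begin{align}\label{eqn_compare}
p\leq\frac{\Delta}{L}+O\left(\Delta^2\right),\qquad\qquad b\geq\frac{\Delta}{L}+\frac{\Delta}{2}+O\left(\Delta^2\right).
\end{align}
As $b\rightarrow0$, we have $p\leq b<1$ for all small $\Delta$. This proves (\ref{eqn_right}), and condition (\ref{eqn_k}) says exactly that $b^k\leq\delta$. $\Box$

\subsection{Proof of Corollary \ref{cor_two}}

By (\ref{eqn_compare}), $p/b\leq\frac{2}{2+L}+o(1)$, which is less than $\frac{3}{3+L}$ for small $\Delta$. Under (\ref{eqn_k}), the right tail therefore has probability $p^k\leq\frac{3\delta}{3+L}$.

For the left tail, apply Theorem \ref{thm_left} with $\epsilon/(1+\epsilon)$ in place of $\epsilon$, and use $\alpha^{1/\Delta-1}=(1+\Delta/\alpha)^{-\alpha/\Delta}\geq1/e$. Together with (\ref{eqn_cap}), this gives
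\begin{align}\notag
\Prob\left(\Fmin\leq\frac{\Fa}{1+\epsilon}\right)\leq k\exp\left(-\Delta(1+\epsilon)^{1/\Delta}/e\right)\leq\frac{L\delta}{3+L}.
\end{align}
The two bounds add up to $\delta$. $\Box$

\section{Conclusion}

The sample complexity of the {\em sample minimum} estimator follows from the single inequality $Z^\alpha\leq(1+\Delta/U)W^{-\Delta}$. For fixed $\epsilon$, a sample can be too large only if its uniform variable is $O(\Delta)$ or its exponential variable is exponentially small in $1/\Delta$. Adding these two probabilities proves the theorem of \cite{Li09}. As (\ref{eqn_compare}) shows, it also removes the term $\Delta\log\Delta$, which the trapezoid argument could reduce but not eliminate.

The two appendices give further consequences of (\ref{eqn_mean}). Neither is used in the proofs above.

\appendix

\section{A Bound for All $\Delta$ and $\epsilon$}

One integral removes the need to fix $\epsilon$ or to take $\Delta$ small. For every $0<\Delta<1$ and $\epsilon>0$,
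\begin{align}\label{eqn_uniform}
\Prob\left(\Fmin\geq(1+\epsilon)\Fa\right)\leq\left[\frac{\Delta}{L}+\frac{\Delta}{e}\right]^k .
\end{align}
Since $1/e<1/2$, it follows that (\ref{eqn_right}) holds with zero remainder whenever $\Delta\log\Delta+L>0$.\\

\noindent\textbf{Proof:} By concavity, $\cos v\geq1-2v/\pi$ on $[0,\pi/2]$. Integrating gives $\sin v\geq v(1-v/\pi)$ there, and by symmetry on all of $[0,\pi]$. Hence
\begin{align}\notag
\frac{\sin(\Delta V)}{\sin V}\leq\frac{\Delta V}{VU}\leq\frac{\Delta}{U^2}.
\end{align}
The right side of (\ref{eqn_ratio}) is $1+\Delta(1/U-1)\leq e^{\Delta(1/U-1)}$. Raising (\ref{eqn_mean}) to the power $1/\Delta$ and using $\alpha<1$, we get
\begin{align}\notag
Z^{\alpha/\Delta}\,W\leq\Delta U^{-2}e^{1/U-1}.
\end{align}
Let $y=L/\Delta$. We may assume $y>1$, since otherwise (\ref{eqn_uniform}) is trivial. The event $Z^\alpha\geq1+\epsilon$ forces $W\leq\Delta U^{-2}e^{1/U-1-y}$. Conditioning on $U$ and using $\Prob(W\leq w)\leq w$,
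\begin{align}\notag
p\leq\frac1y+\int_{1/y}^1\Delta u^{-2}e^{1/u-1-y}\,du=\frac1y+\Delta\left(e^{-1}-e^{-y}\right)\leq\frac{\Delta}{L}+\frac{\Delta}{e}.\qquad\Box
\end{align}

\section{Sharpness of the Bound (\ref{eqn_explicit})}

For fixed $\epsilon>0$, we have $p/\Delta\rightarrow1/\epsilon$ as $\Delta\rightarrow0+$. So the union bound attains the true leading constant as $\eta$ approaches $\epsilon$. We claim no novelty for this limit, which can also be derived from the classical series for the stable density \cite[Section XVII.6]{Feller}.\\

\noindent\textbf{Proof:} Theorem \ref{thm_right}(a) gives $\limsup p/\Delta\leq1/\eta$ for every $0<\eta<\epsilon$.

For the lower bound, let $h_\Delta(u,w)$ be the value of $Z^\alpha$ at $U=\Delta u$ and $W=w$. Then $\pi-V=\pi\Delta u$ and $\pi-\alpha V=\pi\Delta(1+\alpha u)$. For fixed $u,w>0$, the two ratios in (\ref{eqn_mean}) tend to $1+1/u$ and $1/u$, so $h_\Delta(u,w)\rightarrow1+1/u$. This limit exceeds $1+\epsilon$ when $u<1/\epsilon$. By Fatou's lemma,
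\begin{align}\notag
\liminf_{\Delta\rightarrow0+}\frac p\Delta=\liminf_{\Delta\rightarrow0+}\int_0^{1/\Delta}\!\!\int_0^\infty\mathbf{1}\{h_\Delta(u,w)\geq1+\epsilon\}\,e^{-w}\,dw\,du\geq\frac1\epsilon.\qquad\Box
\end{align}

\end{document}
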